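# The Exact Leading Constant for Counting Odd Occurrences using Odd Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Odd Sketch estimates the size of a symmetric difference from parity bits, but it must be tuned to the size that it measures. We determine the cost of doing without this tuning. Consider one-pass algorithms, with free random bits, that estimate how many of $N$ possible items occur an odd number of times in a stream of length at most $N^3$. Let the relative error be $\varepsilon$ and the failure probability $\delta\le1/2$, and put $k=z_\delta^2/\varepsilon^2$, where $z_\delta$ is the two-sided normal quantile. As $\varepsilon\to0$ and $N/k\to\infty$, the optimal memory is
$$\left(\frac{24}{\pi^2}+o(1)\right)k\ln\frac Nk\quad\text{bits.}$$
The lower bound holds for all such algorithms, linear or not. A layered Odd Sketch attains it.

The main step is a sharp inequality for binary matrices. A row supplies at most $\pi^2/24$ units of Fisher information, summed over all scales, and Odd Sketches are the only matrices that reach this limit, up to a change of basis.

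**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**Keywords:** Set similarity; Parity sketches; Streaming lower bounds; Fisher information

## 1. INTRODUCTION

Comparing two similar sets usually comes down to measuring their symmetric difference. This task appears in duplicate detection, in set reconciliation, and in estimating the number of corrupted bits in a packet.

Identify a subset of $[N]$ with a vector $x\in\mathbb F_2^N$. An *XOR sketch* stores $Hx$ for a randomly chosen binary matrix $H$, so adding two sketches gives the sketch of the symmetric difference. Such a sketch can also process a stream in which each arrival toggles an item. It then summarizes the set of items that have occurred an odd number of times. We write $d$ for the size of this set and ask:

> *If the order of magnitude of $d$ is unknown, how many bits are needed to estimate it to a given relative error, and can any method use those bits better than the Odd Sketch?*

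We show that, to leading order, no one-pass algorithm can.

### 1.1 Parity Sketching Schemes

We first recall the sketches that we build on, and what is known about their optimality.

#### 1.1.1 Odd Sketches

Mitzenmacher, Pagh and Pham [15] hash each item to one of $n$ buckets and keep the parity of every bucket. The result is most informative when $d$ is a constant fraction of $n$. To estimate a Jaccard similarity $J$, they sketch a number of minhashes chosen according to a target similarity $J_0$. They ask how precise any $n$-bit summary can be, but prove no lower bound.

#### 1.1.2 Multi-level sketches

Parities of random samples were used by Kushilevitz, Ostrovsky and Rabani [11]. Geometrically spaced sampling rates cover all values of $d$, as in error estimating codes [4] and private linear sketches [16]. Hua et al. [8] analyze error estimating codes through their Fisher information. Wang's $\mathbb F_2$-PCSA [19] is designed for toggle streams. In its Poissonized analysis it has relative standard error $\sigma$ with about $2.68\,\sigma^{-2}\log_2N$ bits.

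#### 1.1.3 Lower bounds

Communication arguments give the order of growth $\varepsilon^{-2}\log(1/\delta)\log N$ in the usual parameter range [9, 10], but not the constant. Pettie and Wang [17] obtain an exact constant for distinct counting within the class of linearizable sketches, and we follow them in integrating Fisher information over scales. Hadar et al. [6] find the exact constant for estimating a correlation with additive error. Cung, Girish and Telatar [5] compare binary linear sketches with truncation in terms of divergences between two distributions.

### 1.2 Our contribution

A streaming algorithm has $n$ bits of memory, and its random bits and hash functions are free. Define $z_\delta$ by $\Pr[|G|>z_\delta]=\delta$ for a standard normal $G$. We allow a promise $d\ge D$, where $D=0$ means no promise, and put
$$k=\frac{z_\delta^2}{\varepsilon^2},\qquad \Lambda=\ln\frac{N}{\max(D,k)}.$$

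**THEOREM 1.** *Consider one-pass algorithms that, on every stream of length at most $N^3$ with $d\ge D$, output a value in $(1\pm\varepsilon)d$ with probability at least $1-\delta$. As $\varepsilon\to0$ and $\Lambda\to\infty$, uniformly in $D$ and $\delta\in(0,1/2]$, the minimum memory is*
$$\left(\frac{24}{\pi^2}+o(1)\right)k\Lambda\quad\text{bits.}$$
*It is attained by an XOR sketch, which works for streams of any length.*

A centered normal estimate with relative standard error $\sigma$ meets this guarantee when $\sigma^{-2}=k$. In the units of Section 1.1.2, the optimal constant is therefore $24\ln2/\pi^2\approx1.69$.

The lower bound rests on a statement about matrices. Start from the empty set and toggle each item independently at rate 1, obtaining $X_t\in\mathbb F_2^N$ at time $t$. Let $u_t$ be the law of $HX_t$, and let
$$I_H(t)=\sum_y \frac{(\partial_tu_t(y))^2}{u_t(y)}$$
be its Fisher information about $t$. The information about $\ln t$ is $t^2I_H(t)$, and we integrate this over $\ln t$.

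**THEOREM 2.** *Every binary matrix $H$ satisfies*
$$\int_0^\infty t\,I_H(t)\,dt\le\frac{\pi^2}{24}\operatorname{rank}H .$$
*Equality holds if and only if the distinct nonzero columns of $H$ are linearly independent.*

The equality condition says that, after a change of basis, each item flips at most one bit. This is an Odd Sketch with an arbitrary assignment of items to buckets, in which some items may be ignored.

The value $\pi^2/24$ for independent parities is an elementary integral, and our construction uses standard parts. The difficulty is the converse, since overlapping parity checks can reveal much more together than separately. Section 3 handles this. Section 4 passes to arbitrary algorithms and recovers the factor $z_\delta^2$, which the Cramér–Rao bound does not give. Section 5 treats Jaccard similarity, and shows that the bound can be beaten when updates are labelled as insertions or deletions.

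## 2. LAYERED ODD SKETCHES

### 2.1 Construction

A *$\lambda$-bit* is the parity of the set restricted to a random sample, which contains each item independently with probability $(1-e^{-\lambda})/2$. Written as a sign, it has mean $e^{-\lambda d}$. Different bits use independent samples. This realizes exactly the independent-bucket model that approximates the Odd Sketch in [15].

Fix a small $\gamma>0$ and a large absolute constant $C_0$, and put $D'=\gamma\max(D,k)$. We take $\varepsilon$ small and $\Lambda$ large in terms of $\gamma$. Throughout, we use that $z_\delta^2=\Theta(\ln(1/\delta))$ for $\delta\le1/2$, and that $z_\delta^2\sim2\ln(1/\delta)$ as $\delta\to0$.

**Algorithm 1** Layered Odd Sketch

1. *Main part.* Let $\kappa=\lceil(1+C_0\gamma)24k/\pi^2\rceil$. For each $j\ge0$ with $\lambda_j=(\gamma/N)e^{j/\kappa}\le1/(\gamma D')$, store one $\lambda_j$-bit.
2. *Pilot.* For $\lambda=2^l/(2N)$, $l=0,1,\dots$, up to the first value that is at least $1/D'$, store $n_0=\lceil C_0\gamma^{-2}\ln(1/(\gamma\delta))\rceil$ independent $\lambda$-bits.
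3. *Small sets.* If $D<k$, store the syndrome under a linear code of minimum distance greater than $2D'$.

The main part has at most $\kappa(\Lambda+3\ln(1/\gamma))+1$ bits, and the pilot has $o(k\Lambda)$. By the Gilbert–Varshamov bound, the syndrome needs $O(D'\ln(N/D'))=O(\gamma k\Lambda)$ bits. The total is $(24/\pi^2+O(\gamma))k\Lambda$.

### 2.2 Estimation

**LEMMA 1.** *The pilot gives an estimate $d_0$ such that $|d_0-d|\le\gamma\max(d,D')$ with probability at least $1-\gamma\delta/10$.*

PROOF. Scan the levels in increasing order. Stop when the fraction $f$ of ones is at least $1/4$, or at the last level, and output $d_0=-\ln(1-2f)/\lambda$.

Let $l^*$ be the first level with $\lambda d\ge1$, or the last level if there is none. At level $l^*-j$ with $j\ge2$, the mean of $f$ is below $\min(0.2,2^{-j})$. By the Chernoff bound the scan stops there with probability $e^{-\Omega(jn_0)}$. At levels $l^*-1$ and $l^*$, the fraction is within $\gamma/100$ of its mean except with probability $O(e^{-\Omega(\gamma^2n_0)})$. These probabilities sum to at most $\gamma\delta/10$.

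Outside these events the scan stops at $l^*-1$ or $l^*$, since $\lambda d\ge1$ makes the mean exceed $0.31$. At both levels $\lambda d<2$ and $1/\lambda\le2\max(d,D')$, which gives the claim. □

Suppose that the pilot succeeds. If $d_0\le D'/2$, then $d\le D'$. Under the promise this requires $D<k$, and the syndrome then determines the set.

Otherwise $d\ge D'/4$ and $|d_0-d|\le4\gamma d$. Let $\sigma_j$ be the signs in the main part, and put
$$g(x)=\frac{x}{2\sinh x},\qquad U=\sum_jg(\lambda_jd_0)\sigma_j,\qquad F(y)=\sum_jg(\lambda_jd_0)e^{-\lambda_jy}.$$
Given the pilot, $\mathbf E U=F(d)$, and $F$ is strictly decreasing. We output the $\hat d\in[d_0/2,2d_0]$ for which $F(\hat d)$ is closest to $U$.

### 2.3 Accuracy of the estimator

**LEMMA 2.** *Let $Z_j$ be independent and centered, with $\sum_j\mathbf E|Z_j|^p\le p!\,C^{p-2}v/2$ for all integers $p\ge2$. Suppose that $\delta\le1/2$, $v\ge(1+\gamma)z_\delta^2/\varepsilon^2$, and $\varepsilon$ is small in terms of $\gamma$ and $C$. Then*
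$$\Pr\Big[\Big|\sum_jZ_j\Big|>\varepsilon v\Big]\le(1-\gamma/10)\delta .$$

PROOF. Bernstein's inequality gives the bound $2\exp(-(1+\gamma/2)z_\delta^2/2)$. This suffices for $\delta$ below some $\delta_0(\gamma)$.

Let $\delta\ge\delta_0$, and note that $v\to\infty$ as $\varepsilon\to0$. If the variance of the sum is at most $v^{3/4}$, Chebyshev's inequality gives $o(1)$. Otherwise the Berry–Esseen theorem gives $\Pr[|G|>z_\delta\sqrt{1+\gamma}]+o(1)$. The hazard rate of $|G|$ is at least $\sqrt{2/\pi}$, and $z_\delta>0.67$. So the first term is at most $e^{-\gamma/6}\delta$, which suffices. □

PROOF OF THE UPPER BOUND IN THEOREM 1. For $y\in(1\pm\varepsilon)d$ we have
$$\mathbf{Var}\,U=\sum_jg(\lambda_jd_0)^2(1-e^{-2\lambda_jd}),\qquad -yF'(y)=\sum_jg(\lambda_jd_0)\lambda_jy\,e^{-\lambda_jy}.$$
Put $x=\lambda_jd$. If $d_0=y=d$, both summands equal $x^2/(e^{2x}-1)$. In general, the summands and their derivatives in $\ln\lambda_j$, $\ln d_0$ and $\ln y$ are $O(xe^{-x})$. The grid has spacing $1/\kappa$ in $\ln x$ and covers $[\gamma,1/(5\gamma)]$. Both sums are therefore
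$$(1+O(\gamma))\,\kappa\int_0^\infty\frac{x\,dx}{e^{2x}-1}=(1+O(\gamma))\frac{\pi^2\kappa}{24}.$$

An error larger than $\varepsilon d$ thus requires $|U-F(d)|>(1-O(\gamma))\varepsilon\,\mathbf{Var}\,U$. The centered terms of $U$ are bounded by 1. For large enough $C_0$, Lemma 2 applies with $(1-O(\gamma))\varepsilon$ in place of $\varepsilon$. Together with Lemma 1, it bounds the failure probability by $\delta$. Finally, $\gamma$ was arbitrary. □

## 3. INFORMATION IN A PARITY SKETCH

### 3.1 Imbalance

Fix $H$, discard its zero columns, and call the others $v_i$. We work on their span, where $u_t>0$ for all $t>0$. Write $Y_t=HX_t$. More generally, let $u_\tau$ be the law of the sketch when item $i$ has been toggled for time $\tau_i$. Then
$$\partial_{\tau_i}u_\tau(y)=u_\tau(y+v_i)-u_\tau(y).$$

Define the *imbalance* in direction $i$, and its mean square, by
$$r_i(y)=\frac{u_\tau(y)-u_\tau(y+v_i)}{u_\tau(y)+u_\tau(y+v_i)},\qquad m_i(\tau)=\sum_yu_\tau(y)r_i(y)^2,$$
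with $0/0=0$. We write $m_i(t)$ when all the times equal $t$. This function is continuous, with $m_i(0)=1$ and $m_i(t)<1$ for $t>0$. It is positive, because the Fourier coefficients of $u_t$ are positive and hence $u_t(0)>u_t(v_i)$. Put
$$V_i(t)=\int_0^t\frac{ds}{m_i(s)},\qquad Q_H(t)=\sum_i\frac1{V_i(t)}.$$

**LEMMA 3.** *$m_i(\tau+\tau')\le m_i(\tau)\,m_i(\tau')$. In particular, $m_i$ is nonincreasing in every coordinate.*

PROOF. Take $Y\sim u_\tau$ and an independent uniform bit $b$, and let $Z=Y+bv_i$. Then $\mathbf E[(-1)^b\mid Z]=r_i(Z)$, which has second moment $m_i(\tau)$. Form an independent pair $(b',Z')$ from $u_{\tau'}$. The conditional mean of $(-1)^{b+b'}$ given $(Z,Z')$ has second moment $m_i(\tau)m_i(\tau')$. Given only $Z+Z'$, it has second moment $m_i(\tau+\tau')$. Apply Jensen's inequality. □

**LEMMA 4.** *$I_H(t)\le Q_H(t)$.*

PROOF. For a function $\varphi$, let $\varphi_s(y)=\mathbf E[\varphi(Y_t)\mid Y_s=y]$ and $\nabla_i\varphi(y)=\varphi(y+v_i)-\varphi(y)$. Translations commute, so $\Delta_i=\mathbf E\nabla_i\varphi_s(Y_s)$ does not depend on $s\in[0,t]$. Pairing $y$ with $y+v_i$ gives $\Delta_i=\mathbf E[r_i(Y_s)\nabla_i\varphi_s(Y_s)]$, where $r_i$ is taken at time $s$. Hence
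$$\Delta_i^2/m_i(s)\le\mathbf E(\nabla_i\varphi_s(Y_s))^2 .$$

Integrate over $s$ and sum over $i$. The right side becomes the expected quadratic variation of the martingale $\varphi_s(Y_s)$, so $\sum_i\Delta_i^2V_i(t)\le\mathbf{Var}\,\varphi(Y_t)$. By Cauchy–Schwarz,
$$\Big(\sum_i\Delta_i\Big)^2\le Q_H(t)\,\mathbf{Var}\,\varphi(Y_t).$$
For $\varphi=\partial_t\ln u_t$, both $\sum_i\Delta_i$ and the variance equal $I_H(t)$. □

The next lemma is a form of the area theorem of coding theory [14]. Let
$$\psi(m)=2\sqrt m\,\operatorname{artanh}\sqrt m=\sum_{j\ge1}\frac{2m^j}{2j-1}.$$

**LEMMA 5.** *$\sum_i\int_0^\infty\psi(m_i(t))\,dt\le\ln2\cdot\operatorname{rank}H$. If equality holds, then $|r_i(y)|$ is independent of $y$ for every $i$ and every $t>0$.*

PROOF. The entropy of $u_t$ rises from 0 to $\ln2\cdot\operatorname{rank}H$. Its derivative is
$$\frac12\sum_{i,y}\big(u_t(y)-u_t(y+v_i)\big)\ln\frac{u_t(y)}{u_t(y+v_i)}=\sum_i\mathbf E\,\psi\big(r_i(Y_t)^2\big).$$
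Both claims follow from the strict convexity of $\psi$ and continuity in $t$. □

### 3.2 An integral inequality

We now compare the bounds of Lemmas 4 and 5, one column at a time.

**LEMMA 6.** *Let $m:[0,\infty)\to(0,1]$ be continuous, with $m(0)=1$, $m(t)<1$ for $t>0$, and $m(s+t)\le m(s)m(t)$. Let $V(t)=\int_0^tds/m(s)$. Then*
$$\int_0^\infty\frac{t\,dt}{V(t)}\le\frac{\pi^2}{24\ln2}\int_0^\infty\psi(m(t))\,dt .$$

PROOF. The hypotheses make $m$ strictly decreasing and exponentially decaying.

*Step 1: a bound that is tight for every exponential.* For $y>0$ define
$$f(y)=\int_y^\infty\frac{x\,dx}{(e^x-1)^2},\qquad q(y)=\int_y^\infty\frac{x\,dx}{e^x-1},$$
$$\Phi(e^{-y})=\int_y^\infty e^xf(x)\,dx=q(y)-(e^y-1)f(y).$$
The function $x\mapsto\Phi(e^{-x})+f(y)e^x$ has derivative $e^x(f(y)-f(x))$, so it is minimized at $x=y$. Thus
$$q(y)+f(y)\le\Phi(m)+f(y)/m\qquad(0<m<1).\tag1$$

Since $V(t)>t$, we can define $y=y(t)>0$ by $(e^y-1)/y=V(t)/t$. Put
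$$B(t)=t\Big(f(y)+q(y)-\frac y{e^y-1}\Big)-V(t)f(y).$$
The partial derivative of this expression in $y$ is $-t/(e^y-1)+Vy/(e^y-1)^2$, which is zero. By (1),
$$B'(t)=f(y)+q(y)-\frac tV-\frac{f(y)}{m(t)}\le\Phi(m(t))-\frac tV .$$

Next, $B/t$ is a continuous function of $y$ alone. It is bounded as $y\to0$, because $f(y)\sim\ln(1/y)$, and it is $O(ye^{-y})$ as $y\to\infty$. Hence $|B|=O(t^2/V)$, which vanishes as $t\to0$ and as $t\to\infty$. Integrating gives
$$\int_0^\infty\frac{t\,dt}{V(t)}\le\int_0^\infty\Phi(m(t))\,dt.\tag2$$

*Step 2: reduction to moments.* Let $T(x)=m^{-1}(e^{-x})$. Submultiplicativity gives $T(x+x')\le T(x)+T(x')$. Put
$$\mu_j=\int_0^\infty m(t)^j\,dt=\int_0^\infty T(x)\,je^{-jx}\,dx .$$
Since $j^2xe^{-jx}$ is the density of a sum of two independent exponential variables of rate $j$, subadditivity gives $\int T(x)j^2xe^{-jx}dx\le2\mu_j$. Expanding $f$ gives
$$e^xf(x)=\sum_{j\ge1}je^{-jx}\Big(\frac x{j+1}+\frac1{(j+1)^2}\Big).$$
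The right side of (2) equals $\int T(x)e^xf(x)\,dx$. It is therefore at most $\sum_j\alpha_j\mu_j$, while the right side of the lemma is $\sum_j\beta_j\mu_j$, where
$$\alpha_j=\frac2{j(j+1)}+\frac1{(j+1)^2},\qquad\beta_j=\frac{\pi^2}{12\ln2}\cdot\frac1{2j-1}.$$

*Step 3: comparison of coefficients.* Put $e_j=(\beta_j-\alpha_j)/j$. Using
$$\frac{\alpha_j}j=\frac2{j^2}-\frac1{j(j+1)}-\frac1{(j+1)^2},\qquad\sum_{j\ge1}\frac1{j(2j-1)}=2\ln2,$$
we find $\sum_je_j=\pi^2/6-\pi^2/6=0$. The even terms sum to
$$\frac{\pi^2}{12\ln2}\Big(\frac32\ln2-\frac\pi4\Big)-\Big(\ln2-\frac{\pi^2}{24}\Big)>0.301-0.282>0 .$$
Also $e_j>0$ for $j\ge3$. Indeed $(2j-1)\beta_j>1.18$, whereas $(2j-1)\alpha_j$ equals $55/48$ for $j=3$, equals $0.98$ for $j=4$, and is below $6/(j+1)\le1$ for $j\ge5$.

Finally, $m(t)^{ij}\ge m(jt)^i$, so $\nu_j=j\mu_j$ satisfies $\nu_{ij}\ge\nu_i$. Consequently
$$\sum_j(\beta_j-\alpha_j)\mu_j=\sum_je_j\nu_j\ge\nu_1\sum_{j\text{ odd}}e_j+\nu_2\sum_{j\text{ even}}e_j=(\nu_2-\nu_1)\sum_{j\text{ even}}e_j\ge0.\qquad\square$$

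### 3.3 Optimality of Odd Sketches

PROOF OF THEOREM 2. Lemmas 3–6 give
$$\int_0^\infty tI_H(t)\,dt\le\int_0^\infty tQ_H(t)\,dt\le\frac{\pi^2}{24}\operatorname{rank}H.\tag3$$

Suppose that the distinct nonzero columns are independent. The sketch is then equivalent to $\operatorname{rank}H$ independent bucket parities. A bucket with $c$ items has mean sign $e^{-2ct}$ and Fisher information $4c^2/(e^{4ct}-1)$. It contributes exactly $\pi^2/24$.

Otherwise, take a shortest dependency $b_1+\dots+b_g=0$ among the distinct nonzero columns, so $g\ge3$. Let $c_b$ be the multiplicity of column $b$. As $t\to0$, each representation of $y$ as a sum of distinct columns contributes $(1+o(1))\prod(c_bt)$ to $u_t(y)$.

Put $l=\lceil g/2\rceil$ and $y=b_1+\dots+b_{l-1}$. This is the unique shortest representation of $y$. The point $y+b_l$ has two different representations of lengths $l$ and $g-l$, and none shorter than $g-l$. So if $g$ is odd, $u_t(y+b_l)/u_t(y)$ has a finite positive limit. If $g$ is even, this ratio is asymptotic to $Ct$ with $C>c_{b_l}$.

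On the other hand, $u_t(b_l)/u_t(0)\sim c_{b_l}t$. For small $t$ the two ratios are neither equal nor reciprocal. The absolute imbalance in direction $b_l$ is therefore not constant, and Lemma 5 is strict. □

### 3.4 Variance bound

For unbiased estimators, Theorem 2 gives a bound without error terms.

**COROLLARY 1.** *Suppose that an $n$-bit XOR sketch has an estimator with mean $|x|$ and variance at most $\sigma^2|x|^2$ for every $x\in\mathbb F_2^N$, where $0<\sigma\le1$. Then*
$$n\ge\frac{24}{\pi^2\sigma^2}\ln\frac{\sigma^2N}{4e}.$$

PROOF. Each coordinate of $X_t$ is 1 with probability $p=(1-e^{-2t})/2\le t$, and $dp/dt=1-2p$. On input $X_t$, the estimator has mean $Np$ and variance at most $\sigma^2N^2p^2+2Np$. The Cramér–Rao inequality gives
$$\int_0^\infty t\,\mathbf EI_H(t)\,dt\ge\frac1{\sigma^2}\int_0^{1/2}\frac{1-2p}{p+2/(\sigma^2N)}\,dp\ge\frac1{\sigma^2}\Big(\ln\frac{\sigma^2N}4-1\Big).$$
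Now apply Theorem 2. □

## 4. LOWER BOUND FOR ALL ALGORITHMS

### 4.1 From streams to XOR sketches

Reductions from streaming algorithms to linear sketches are due to Li, Nguyen and Woodruff [12] and, for polynomially long toggle streams, to Hosseini, Lovett and Yaroslavtsev [7]. We use the Fourier approach of [7], with enough blocks that no constant factor is lost.

**LEMMA 7.** *For every $n$-bit algorithm there is an XOR sketch with $\mathbf E\operatorname{rank}H\le(1+o(1))n$, as $N\to\infty$, that has the following property. For each $x$, its output is within total variation distance $2^{-N}$ of the algorithm's output on a random stream of length at most $N^3$ whose odd items are $x$.*

PROOF. Let $L=N^2-1$. Feed the algorithm independent uniform sets $B_1,\dots,B_L$, followed by $B=x+\sum_lB_l$. Let $W$ consist of the algorithm's random bits and its states after each of the first $L$ blocks. The law of $W$ does not depend on $x$.

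Given $W$, the blocks are independent, and $B_l$ is uniform on the set $A_l$ of blocks that cause the recorded transition. Moreover $\mathbf E[N-\log_2|A_l|]\le n$, since this is the conditional entropy of the next state.

Let $\hat p_l(\chi)=\mathbf E[(-1)^{\chi\cdot B_l}\mid W]$, and call $\chi$ *heavy* if $\prod_l|\hat p_l(\chi)|\ge4^{-N}$. As the rows of $H$, take a maximal linearly independent family of heavy vectors. A heavy $\chi$ satisfies $\sum_l(1-|\hat p_l(\chi)|)\le2N$. By concavity of the binary entropy $h_2$, the bit $\chi\cdot B_l$ has entropy at most $h_2(N/L)$ on average over $l$. Subadditivity of entropy gives
$$\frac1L\sum_l\log_2|A_l|\le N-\big(1-h_2(N/L)\big)\operatorname{rank}H.$$
Taking expectations proves the rank bound.

Let $p$ be the conditional law of $\sum_lB_l$, and let $\bar p$ be its average over translations by $\ker H$. Their Fourier coefficients differ only at vectors that are not heavy. By Parseval's identity, $\|p-\bar p\|_1\le2^{N/2}4^{-N}$.

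The translate of $\bar p$ by $x$ depends only on $W$ and $Hx$. The estimator samples $B$ from this translate and resumes the algorithm from the last recorded state. □

### 4.2 From information to confidence

We next show that $Q_H$ also controls failure probabilities. We speed up the process by a small change of its jump rates, as in proofs of thermodynamic uncertainty relations [2, 13], but with a separate clock for each item. The likelihood of the entire path is then nearly Gaussian in the amount of speedup. The last step is a Bayesian argument in the spirit of work on sequential confidence intervals [18].

**LEMMA 8.** *For each $\gamma\in(0,1/2)$ there is $\varepsilon_0>0$ such that the following holds for all $\varepsilon<\varepsilon_0$, $\delta\in(0,3/4]$ and $t>0$. Let $W$ be independent of the toggle process and determine $H$. Suppose that an estimator $\hat t$ satisfies*
$$\Pr\big[|\hat t(W,HX_{t'})-t'|>\varepsilon t\big]\le\delta\qquad\text{for all }t'\in[t,(1+\gamma)t].$$
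*Then $K:=\varepsilon^2t^2\,\mathbf EQ_H((1-\gamma)t)\ge(1-\gamma)z_\delta^2$.*

PROOF. Otherwise there is a sequence of counterexamples with $\varepsilon\to0$, $K<(1-\gamma)z_\delta^2$, and $\delta\to\delta_*\in[0,3/4]$. Fix $R\ge3$. Implicit constants in this proof depend only on $\gamma$ and $R$.

*Step 1: changing the clocks.* Put $t_-=(1-\gamma)t$. For each $i$, convolve the probability density $1/(m_i(s)V_i(t_-))$ on $[0,t_-]$ with the uniform density on $[\gamma t/2,\gamma t]$. The result $w_i$ is supported in $[\gamma t/2,t]$ and is at most $2/(\gamma t)$. By Jensen's inequality and the monotonicity of $m_i$,
$$\int_0^tw_i(s)^2m_i(s)\,ds\le1/V_i(t_-).\tag4$$

Let $\theta_i=\varepsilon tw_i$, which is $O(\varepsilon)$. For $h\in[0,R]$ put $\tau_i^h(s)=s+h\int_0^s\theta_i$, and let $r_i^h(s,y)$ be the imbalance of $u_{\tau^h(s)}$. Let $P_h$ be the joint law of $W$ and a path $(Y_s)_{s\le t}$ that starts at 0 and makes jumps $y\to y+v_i$, labelled $i$, at rate
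$$1+h\theta_i(s)\,r_i^h(s,y).$$

If the current law is $u=u_{\tau^h(s)}$, the net flow into $y$ in direction $i$ is $(1+h\theta_i)(u(y+v_i)-u(y))$. By the forward equation, $Y_s$ therefore has law $u_{\tau^h(s)}$ given $W$. In particular $Y_t$ has law $u_{t(1+h\varepsilon)}$. So for small $\varepsilon$, the estimate $\hat h=(\hat t/t-1)/\varepsilon$ satisfies
$$P_h\big[|\hat h-h|>1\big]\le\delta\qquad(0\le h\le R).\tag5$$

*Step 2: the imbalances change little.* Fix $h,h'\in[0,R]$ and call the corresponding rates $a$ and $b$. For a family $F=(F_i(s,y))$ write
$$\langle F\rangle=\sum_i\int_0^tF_i(s,Y_s)\,ds,\qquad\|F\|^2=\mathbf E_h\langle F^2\rangle .$$
Put $\xi=\theta r^h$. Since $\tau_i^h(s)\ge s$, Lemma 3 and (4) give $\|\xi\|^2\le K$.

Given $W$, let $u,u'$ be the two laws at time $s$. Let $\omega_i(y)$ be the increment of $\ln(u/u')$ from $y$ to $y+v_i$. The relative entropy of $u$ with respect to $u'$ has derivative
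$$\sum_i\mathbf E_u\big[(a_i-b_i)\omega_i-b_i(e^{\omega_i}-1-\omega_i)\big].$$

An imbalance is the hyperbolic tangent of half a log ratio, so $|r^h-r^{h'}|\le\min(|\omega|/2,2)$. Hence
$$(r^h-r^{h'})^2\le\min(\omega^2,|\omega|)\le3(e^\omega-1-\omega).$$
For small $\varepsilon$ we have $b\ge1/2$ and $|a-b|\le1/12$. The latter gives $(a-b)\omega\le3(a-b)^2+\min(\omega^2,|\omega|)/12$. The bracket is therefore at most $3(a-b)^2-(r^h-r^{h'})^2/12$.

The relative entropy is zero until time $\gamma t/2$ and is nonnegative at time $t$. Integrating, we obtain $\|r^h-r^{h'}\|\le6\|a-b\|$. But
$$b-a=(h'-h)\xi+h'\theta(r^{h'}-r^h).$$
Substituting and absorbing the $O(\varepsilon)$ term gives $\|r^h-r^{h'}\|=O(\sqrt K)$. Thus
$$\|b-a-(h'-h)\xi\|=O(\varepsilon\sqrt K).\tag6$$

*Step 3: the likelihood ratio.* Let $M(F)$ be the sum of $F_i(s,Y_{s-})$ over the jumps, minus $\langle aF\rangle$. Under $P_h$ it has mean zero and second moment $\mathbf E_h\langle aF^2\rangle$. The likelihood formula for jump processes [3] reads
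$$\ell(h'):=\ln\frac{dP_{h'}}{dP_h}=M\big(\ln(b/a)\big)-\big\langle b-a-a\ln(b/a)\big\rangle .$$
Since $a,b=1+O(\varepsilon)$, the two arguments are $(b-a)(1+O(\varepsilon))$ and $\frac12(b-a)^2(1+O(\varepsilon))$. Put $Z=M(\xi)$ and $A=\langle\xi^2\rangle$, which do not depend on $h'$. By (6),
$$\ell(h')=(h'-h)Z-\tfrac12(h'-h)^2A+\mathcal E(h'),\tag7$$
where
$$\mathbf E_hA\le K,\qquad\mathbf E_hZ^2\le2K,\qquad\mathbf E_h|\mathcal E(h')|=O\big(\varepsilon(K+\sqrt K)\big).$$

*Step 4: the case $\delta_*=0$.* Take $h=1+\gamma/4$. By (5), Jensen's inequality and (7),
$$2\delta\ge P_0[\hat h\ge h]+P_{2h}[\hat h<h]\ge\mathbf E_he^{\min(\ell(0),\ell(2h))}\ge\exp\big(-h^2K/2-O(\sqrt K+\varepsilon K)\big).$$
Since $h^2(1-\gamma)<1$, this contradicts $z_\delta^2\sim2\ln(1/\delta)$.

*Step 5: the case $\delta_*>0$.* Now $K$ is bounded. Choose $h$ uniformly in $[0,R]$. Given $W$ and the path, the posterior density is proportional to $e^{\ell(h')}$. Let $g(h')=\exp((h'-h)Z-(h'-h)^2A/2)$.

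For any $T>0$, on the event $R|Z|\le T$ we have
$$|e^\ell-g|\le e^T|\mathcal E|+e^\ell\,\mathbf 1[\ell>T].$$
The last term has expectation $P_{h'}[\ell>T]=O(1/T)$, by (7) with $h$ and $h'$ exchanged. Letting $\varepsilon\to0$ and then $T\to\infty$ shows that $\int_0^R|e^\ell-g|\to0$ in probability. Also $\int_0^Rg\ge Re^{-R|Z|-R^2A/2}$ is bounded away from zero in probability. So the total variation distance between the posterior and the normalized $g$ tends to zero in expectation.

Let $\rho=\sqrt R$ and $\Psi(x)=\Pr[|G|\le x]$. Suppose that $\hat h\in[\rho,R-\rho]$. The sum $g(\hat h+y)+g(\hat h-y)$ is a multiple of $e^{-Ay^2/2}\cosh(cy)$ for some $c$, and $\cosh(cy)$ is nondecreasing for $y\ge0$. The normalized $g$-mass of $[\hat h-1,\hat h+1]$ is thus at most
$$\frac{\int_0^1e^{-Ay^2/2}\,dy}{\int_0^\rho e^{-Ay^2/2}\,dy}\le\Psi(\sqrt A)+\frac1\rho .$$
For $A>0$ the ratio is $\Psi(\sqrt A)/\Psi(\rho\sqrt A)$, and the inequality follows from $1-\Psi(x)\le e^{-x^2/2}$ and $xe^{-x^2/2}\le\sqrt{\pi/2}\,\Psi(x)\le x$. For $A=0$ it is an equality.

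If $\hat h\notin[\rho,R-\rho]$, success requires $h$ to lie within $\rho+1$ of an endpoint. Since $A\mapsto\Psi(\sqrt A)$ is concave and increasing, (5) gives in the limit
$$\Psi(z_{\delta_*})=1-\delta_*\le\Psi\big(\sqrt{1-\gamma}\,z_{\delta_*}\big)+\frac1\rho+\frac{2(\rho+1)}R .$$
This is false for large $R$. □

### 4.3 Summing over scales

PROOF OF THE LOWER BOUND IN THEOREM 1. Fix a small $\gamma$ and take the XOR sketch of Lemma 7, including its estimator's coins in $W$. Since $\ln(1/\delta)=o(N)$, it fails with probability at most $\delta+2^{-N}\le(1+\gamma/2)\delta$ whenever $|x|\ge D$.

The size $|X_t|$ is binomial with mean $\mu(t)=N(1-e^{-2t})/2$. Let $t_0=C_\gamma\max(D,k)/N$ for a large constant $C_\gamma$. Take $t\in[t_0,\gamma]$ and $t'\in[t,(1+\gamma)t]$. By the Chernoff bound, except with probability $\gamma\delta/2$, the size $|X_{t'}|$ lies in $(1\pm\gamma\varepsilon)\mu(t')$ and is at least $D$.

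Apply $\mu^{-1}$ to the estimate, clipping the result to $[0,2\gamma]$. On this interval $\mu'\ge Ne^{-4\gamma}$, and $\mu(t')\le Nt'$. We obtain an estimate of $t'$ with error at most $(1+O(\gamma))\varepsilon t$ and failure probability at most $(1+\gamma)\delta$.

The hazard rate bound used in Lemma 2 gives $z_{(1+\gamma)\delta}\ge(1-O(\gamma))z_\delta$. So Lemma 8 gives
$$t^2\,\mathbf EQ_H((1-\gamma)t)\ge(1-O(\gamma))k\qquad(t_0\le t\le\gamma).$$
Integrating against $dt/t$ and using (3),
$$(1+o(1))\frac{\pi^2n}{24}\ge\int_0^\infty t\,\mathbf EQ_H(t)\,dt\ge(1-O(\gamma))\,k\big(\Lambda-\ln(C_\gamma/\gamma)\big).$$
Since $\Lambda\to\infty$ and $\gamma$ is arbitrary, the theorem follows. □

## 5. APPLICATIONS

### 5.1 Estimating Jaccard similarity

Theorem 1 gives the cost of replacing one target similarity by the whole range $J\le1-\eta$, where $J(S_1,S_2)=|S_1\cap S_2|/|S_1\cup S_2|$.

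**COROLLARY 2.** *Consider sets of a common known size $s\ge k/\eta$ in a universe of at least $2s$ items. Require an XOR sketch to estimate $1-J$ within a factor $1\pm\varepsilon$, with failure probability $\delta\le1/2$, whenever $1-J\ge\eta$. As $\varepsilon,\eta\to0$, the optimal size is $(24/\pi^2+o(1))\,k\ln(1/\eta)$ bits per set.*

PROOF. With $d=|S_1\Delta S_2|$ we have $1-J=2d/(2s+d)$, so $\eta s\le d\le2s$. This function of $d$ is increasing and concave and vanishes at 0, so it does not enlarge relative errors. Run Algorithm 1 with $D=\eta s\ge k$. No syndrome is stored, so $N$ serves only as an upper bound on $d$, and we may take $N=2s$.

For the lower bound, let $x\in\mathbb F_2^s$ be supported on the first $N=\lfloor\gamma s\rfloor$ coordinates. Put $S_1=\{(i,x_i):i\le s\}$ and $S_2=\{(i,0):i\le s\}$. The sketch of $S_2$ is known, and the sum of the two sketches is linear in $x$. Here $1-J=2|x|/(s+|x|)$. For $|x|\ge\eta s$ we therefore obtain an estimate of $|x|$ with relative error $(1+O(\gamma))\varepsilon$. Apply Theorem 1 and let $\gamma\to0$. □

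### 5.2 Comparison with integer counters

Suppose that each update also says whether it inserts or deletes the item. Then the tug-of-war sketch [1] is available. When $k=N^{o(1)}$ it needs only $(1+o(1))k\log_2N$ bits, by the following standard calculation.

Keep $\lceil2(1+\gamma)k\rceil$ independent sums $C_j$ of random signs over the current set, each modulo a suitable number of size $N^{1/2+o(1)}$. By Hoeffding's inequality, all final values are recovered except with probability $\gamma\delta/10$. For $d>0$ the variables $(C_j^2/d-1)/2$ are centered and uniformly subexponential, with variance at most $1/2$. Lemma 2 shows that the average of the $C_j^2$ meets the guarantee.

In this regime, and with no promise on $d$, Theorem 1 shows that losing the labels multiplies the optimal memory by at least $24\ln2/\pi^2-o(1)\approx1.69$. The same counters estimate the symmetric difference of two static sets, so on that task they beat every XOR sketch by this factor.

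## 6. CONCLUSION

We determined, to leading order and with free randomness, the one-pass memory needed to count odd occurrences with small relative error, including its dependence on the failure probability. The constant comes from a sharp inequality whose equality cases are exactly the Odd Sketches. Theorem 1 is asymptotic, and we have not optimized its lower-order terms or evaluated the construction experimentally. Our methods leave open the constant for fixed $\varepsilon$, and the corresponding inequality for frequencies modulo an odd prime.
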